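# AN $n^{1/4+\varepsilon}$-APPROXIMATION FOR MINIMUM VERTEX BISECTION IN UNWEIGHTED GRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We want to delete as few vertices as possible from an unweighted graph on $n$ vertices so that the rest falls into two nonadjacent sets with at most $p$ and $n-p$ vertices. The case $p=\lfloor n/2\rfloor$ is minimum vertex bisection. For every fixed $\varepsilon>0$ we give a randomized polynomial time algorithm with ratio $O(n^{1/4+\varepsilon})$ that works for all $p$ and never violates the size bounds. The best published ratio for vertex bisection was $\tilde O(\sqrt n)$. We also show that the exponent $1/4$ cannot be lowered if the Dense versus Random conjecture for hypergraphs holds.

**Key words.** vertex separator problem, vertex bisection, graph partitioning problem, minimum $k$-union, approximation algorithms

**AMS subject classifications.** 68W25, 90C27, 05C85

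## 1. Introduction.

The subject of this paper is splitting a graph into two sides of given sizes by deleting few vertices. Let $G=(V,E)$ be an unweighted graph with $n$ vertices and let $0\le p\le n$ be an integer. A partition $(S_1,S_2,S_3)$ of $V$ is a *$p$-separation* if no edge joins $S_1$ to $S_2$ and
$$|S_1|\le p,\qquad |S_2|\le n-p .$$
Its *cost* is $|S_3|$. The vertex separator problem with prescribed sizes is
$$(\mathrm{VSP})\qquad \min\ |S_3|\quad\text{such that }(S_1,S_2,S_3)\text{ is a $p$-separation of }G .$$
We write $\beta_G(p)$ for its optimal value.

REMARK 1. *The size bounds are equivalent to $|S_1|\le p\le |S_1|+|S_3|$. They say that the separator can be shared out so that the sides get exactly $p$ and $n-p$ vertices. Parts may be empty, so the VSP is always feasible. For $p=\lfloor n/2\rfloor$ it is the minimum vertex bisection problem.*

Helmberg et al. [7] and Povh and Rendl [11] approach separators through the MIN-CUT problem (MCP). It asks for the least number of edges between $S_1$ and $S_2$ over partitions with $|S_i|=m_i$. In these terms, $\beta_G(p)$ is the least $m_3$ for which the MCP has value zero for some $m_1\le p$ and $m_2\le n-p$. The spectral and semidefinite relaxations in [7, 11] can prove that a separator with given sizes does not exist. They leave open how closely an efficient method can locate this threshold on every graph.

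If the size bounds may be violated by a constant fraction of $n$, then ratio $O(\log n)$ is due to Leighton and Rao [10], and $O(\sqrt{\log n})$ to Feige, Hajiaghayi, and Lee [4]. Recent fast algorithms of this kind are in [8]. For edge cuts the violation can be avoided at a polylogarithmic price [5, 12]. Vertex cuts behave differently. Bui and Jones [1] proved that an additive error $n^{1/2-\varepsilon}$ is NP-hard to achieve. Räcke, Schwartz, and Stotz [13] gave $\tilde O(\sqrt n)$-approximations for vertex and hypergraph bisection, together with conditional polynomial lower bounds. To our knowledge, theirs is the best published ratio that respects the sizes. We prove the following.

(i) For every fixed $\varepsilon>0$, the VSP has a randomized polynomial time $O(n^{1/4+\varepsilon})$-approximation. More precisely, ratio $r$ for the minimum $k$-union problem gives ratio $\tilde O(n^{1/4}+r)$ for the VSP. This is stated in section 3 and proved in section 4.

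(ii) Under the Dense versus Random conjecture for hypergraphs, vertex bisection has no polynomial time $O(n^{1/4-\varepsilon})$-approximation; see section 5. Subject to that conjecture, the exponent of the problem is therefore $1/4$.

(iii) The ratio in (i) also holds for the balance condition used in [11]; see section 6.

Several ingredients come from earlier work. We use the minimum $k$-union algorithm of Chlamtáč, Dinitz, and Makarychev [2] as a black box. We also borrow their idea of guessing one vertex of the optimal neighborhood and then computing a least expanding set. A first phase of sparse cuts, as in Lemma 7, is used in [13]. Improving a cut or trimming an expander by a minimum cut computation is familiar from [9, 14]. Lemma 10 is close in spirit to the red-blue set cover algorithm of [3]. The main new step combines a hierarchy of vertex expanders with an exchange of small components, in a way that controls the total size.

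**1.1. Notation.** Throughout, $n$ is the order of the original graph $G$, also in recursive calls. We assume that $n$ is large and put
$$\rho=\lceil n^{1/4}\rceil\ge4,\qquad \ell=\lceil\log_2 n\rceil .$$
The symbol $\tilde O$ hides a fixed power of $\ell$. By $H$ we denote an induced subgraph of $G$. For $X\subseteq V(H)$, the set $N(X)$ consists of the vertices of $H$ outside $X$ with a neighbor in $X$, and $N[X]=X\cup N(X)$. For a family $\mathcal K$ of vertex sets, $V(\mathcal K)$ is its union. A set $K$ is *filled* by a set $A$ if $|K\cap A|>|K|/2$.

To *guess* a parameter means to try all of its polynomially many values and keep the best result. Randomized subroutines are repeated so that, with high probability, all calls meet their guarantees.

Submodular functions can be minimized in polynomial time, and their largest minimizer can be found [6]. The function $|N(X)|$ is submodular. Hence we can find, inside any nonempty set, a *least expanding* subset, that is, a nonempty subset $T$ minimizing $|N(T)|/|T|$.

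## 2. Decomposition into vertex expanders.

We begin with two operations on separations. The first relies on every vertex having both size one and cost one.

LEMMA 1. (a) *A $p'$-separation can be turned into a $p$-separation at extra cost at most $|p-p'|$.*

(b) *Let $K_1,\dots,K_t\subseteq V(H)$ be disjoint, and let $H[K_i]$ have an $s_i$-separation of cost $c_i$. These yield a $(\sum s_i)$-separation of $H$ of cost at most $|\bigcup N(K_i)|+\sum c_i$.*

*Proof.* For (a), move the surplus vertices of $S_1$ or $S_2$ to $S_3$. For (b), let $S_3$ be the union of the given separators and the sets $N(K_i)$. Let $S_1$ be the union of the given first parts, minus $S_3$. Then $N(S_1)\subseteq S_3$ and $|S_1|\le\sum s_i\le|S_1|+|S_3|$. ∎

We will need cuts that are small inside every set with a small neighborhood. For $K\subseteq V(H)$, $0\le\theta\le1$, and $0<\lambda\le1$, consider the submodular function
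$$\varphi_{K,\theta,\lambda}(X)=|N(X)\cap K|+\theta\,|N(X)\setminus K|+\lambda\,|K\setminus X|,\qquad X\subseteq K. \tag{1}$$

LEMMA 2. *Suppose that no subset of $X$ has a smaller value in* (1) *than $X$. Then every $A\subseteq V(H)$ satisfies*
$$|N(X)\cap K\cap A|\le 2|N(A)\cap X|+\lambda|A\cap X| .$$

*Proof.* Let $X'=X\setminus N[A]$. Then $N(X')\subseteq (N(X)\setminus A)\cup(N(A)\cap X)$. In passing from $X$ to $X'$, the second term of (1) does not increase. Therefore
$$0\le\varphi(X')-\varphi(X)\le-|N(X)\cap K\cap A|+|N(A)\cap X|+\lambda|N[A]\cap X| .$$
Now use $\lambda\le1$. ∎

PROPOSITION 3. *There is a positive integer $L=\tilde O(1)$ with the following property. Given $H$ and $\lambda>0$, we can compute in randomized polynomial time a set $Z\subseteq V(H)$ such that, for every $A\subseteq V(H)$,*
$$\lambda\min\{|K\cap A|,|K\setminus A|\}\le|N(A)\cap K|\quad\text{for each component $K$ of }H-Z, \tag{2}$$
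$$|Z\cap A|\le L\,(|N(A)|+\lambda|A|). \tag{3}$$

*Proof.* Consider the partitions $(X,Y,X')$ of a graph that have no edge between $X$ and $X'$, and for which $X\cup Y$ and $X'\cup Y$ are nonempty. By [4], the quotient $|Y|/(|X\cup Y||X'\cup Y|)$ can be minimized within a factor $O(\sqrt{\log n})$. Name the sides so that $|X|\le|X'|$. Losing a factor two, we can minimize $|Y|/|X\cup Y|$ within a factor $\alpha=O(\sqrt{\log n})$, where $\alpha\ge1$. Put $L=\lceil4\alpha\ell\rceil$. If $\alpha\lambda>1/4$, then $Z=V(H)$ works.

Otherwise start with $Z=\emptyset$ and run this algorithm on a component $K$ of $H-Z$. If it returns a quotient above $\alpha\lambda$, then $K$ satisfies (2). If not, then $0<|X|\le|K|/2$ and $|Y|<2\alpha\lambda|X|$. Let $X^*$ minimize $\varphi_{K,0,2\alpha\lambda}$ over the subsets of $X$. It is nonempty, since $\varphi(X)<\varphi(\emptyset)$. Add the nonempty set $N(X^*)\cap K$ to $Z$, and continue until every component passes the test.

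Whenever a vertex belongs to $X^*$, the size of its component is at least halved. So this happens at most $\ell$ times to each vertex. Summing Lemma 2 over all steps gives (3). ∎

We call the components of $H-Z$ the *pieces* of the decomposition.

## 3. The separator problem and minimum $k$-union.

In the minimum $k$-union problem we are given a list of sets, possibly with repetitions, and must choose $k$ of them with the smallest union.

THEOREM 4 (Chlamtáč, Dinitz, and Makarychev [2]). *For every fixed $\varepsilon>0$, minimum $k$-union with $m$ sets can be approximated within $O(m^{1/4+\varepsilon})$ in randomized polynomial time.*

Our main result is the following.

THEOREM 5. *Suppose that minimum $k$-union with at most $n$ sets and $n$ elements can be approximated within $r=r(n)$ in randomized polynomial time. Then there is a randomized polynomial time algorithm that, given an unweighted graph $G$ on $n$ vertices and an integer $0\le p\le n$, returns a $p$-separation. With high probability its cost is $\tilde O(n^{1/4}+r)\,\beta_G(p)$.*

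COROLLARY 6. *For every fixed $\varepsilon>0$, the VSP, and in particular minimum vertex bisection, can be approximated within $O(n^{1/4+\varepsilon})$ on unweighted graphs in randomized polynomial time.*

Put $\eta=\max\{\rho,r\}$. Instances $(H,p)$ with $\beta_H(p)=0$ are solved by the subset sum algorithm on the component sizes, so we always assume $\beta_H(p)\ge1$. The proof alternates between two reductions, each of which runs in polynomial time. The first is simple.

LEMMA 7. *If all instances with $p\le\rho^{j-1}/2$ can be solved with ratio $\Gamma$, then all instances with $|V(H)|\le\rho^j$ can be solved with ratio $\Gamma+5L\rho$.*

*Proof.* Guess $w=\beta_H(p)$, and let $A$ be the first part of an optimal separation. Apply Proposition 3 with $\lambda=2\rho w/|V(H)|$. Inequality (3) for the set $V(H)$ gives $|Z|\le2L\rho w$.

For each piece $K$ and each $s$ with $\min\{s,|K|-s\}\le\rho^{j-1}/2$, compute an approximate $s$-separation of $H[K]$, exchanging the sides if necessary. By dynamic programming, choose one value $s_K$ per piece so as to minimize the total cost plus $|p-\sum s_K|$. Then apply Lemma 1.

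By (2), the choice $s_K=|A\cap K|$ is available. It has $\sum\beta_{H[K]}(s_K)\le w$ and $|p-\sum s_K|\le w+|Z|$. So the result costs at most $\Gamma w+w+2|Z|$. ∎

PROPOSITION 8. *Let $1\le j\le4$. If all instances with $|V(H)|\le\rho^{j-1}$ can be solved with ratio $\Gamma$, then all instances with $p\le\rho^{j-1}/2$ can be solved with ratio $\Gamma+\tilde O(\eta)$.*

This proposition takes up most of the next section. In subsection 4.1 we build a tree of vertex sets. Up to a small error, an optimal solution lies in some inner nodes of the tree and in its small leaves. In subsection 4.2 we bound the cost of cutting out those inner nodes by an expression that dynamic programming can minimize.

The part in the small leaves has small components, so it can be exchanged for any other such set that is large enough. Subsection 4.3 finds a replacement, and subsection 4.4 keeps enough of it away from the unknown inner nodes. Subsection 4.5 assembles the separation.

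## 4. Proof of Theorem 5.

Let $(H,p)$ be an instance as in Proposition 8, so that $2p\le\rho^3$. Guess $w=\beta_H(p)$. Let $A$ be the first part of an optimal separation and let $W=N(A)$. Then
$$|W|\le w,\qquad p-w\le|A|\le p .$$
The sets $A$ and $W$ are used only in the analysis. Put
$$u=16\ell Lw,\qquad \theta=\frac{w}{\rho u},\qquad\lambda_i=\frac{2^iw}{p}.$$
If $p\le\rho u$, we take $S_1=\emptyset$ and any $p$ vertices as $S_3$. So assume $p>\rho u$. Let $\kappa$ be the least index with $\lambda_\kappa\ge1/\rho$. Then $1\le\kappa\le\ell$ and $\lambda_\kappa\le1$.

**4.1. A tree of pieces.** Let $V_0=V(H)$. For $i=1,\dots,\kappa$ we proceed as follows.

1. Apply Proposition 3 to $H[V_{i-1}]$ with parameter $\lambda_i$. This gives a set $Z_i$ and the *pieces of level $i$*.
2. Call a piece a *cell* if it has fewer than $\rho u$ vertices, and *large* otherwise.
3. For each large piece $K$, compute its *core* $C_K$, a minimizer of $\varphi_{K,\theta,\lambda_i}$. Here neighborhoods are taken in $H$.
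4. Let $Y_i$ be the union of the sets $N(C_K)\cap K$. Let $V_i$ be the union of the large pieces of level $i$, minus $Y_i$.

A piece of level $i+1$ lies in one large piece $K$ of level $i$, and there it lies inside $C_K$ or is disjoint from it. We make it a child of $C_K$ in the first case and of $K$ in the second. A nonempty core $C_K$ is a child of $K$, and empty cores are ignored. The pieces of level 1 are the children of a root. Different nodes of this tree are kept distinct even if their vertex sets coincide.

The cells are leaves. They are pairwise disjoint and nonadjacent, and we denote their union by $D$. Let $\mathcal N$ be the family of large pieces and cores that have at most $2p$ vertices. Each vertex lies in at most $2\ell$ members of $\mathcal N$.

LEMMA 9. *There are a family $\mathcal S\subseteq\mathcal N$ of disjoint nodes and a set $U$ with $|U|\le u$ such that the following hold.*

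(a) *Every piece $K\in\mathcal S$ has $N(K)\subseteq U$. The pieces in $\mathcal S$ of any one level have at most $u$ different parents.*

(b) *The cores $C\in\mathcal S$ satisfy $\sum|N(C)|\le3\ell\rho u$.*

(c) *Every cell $K$ outside $V(\mathcal S)$ has $N(A\cap K)\subseteq U$.*

(d) *At most $4\rho u$ vertices of $A$ lie outside $D\cup V(\mathcal S)$.*

*Proof.* We select nodes level by level. Call a piece *live* if it is not contained in a node selected at an earlier level. Let $K$ be a live large piece filled by $A$, so that $|K|<2p$. If $K\cap W=\emptyset$, then $K\subseteq A$ by connectivity, and we select $K$. Otherwise we select $C_K$.

Let $A_i$ consist of the vertices of $A\cap V_i$ that lie in no node selected at levels up to $i$. Each such node meets $V_i$ in a union of components of $H[V_i]$. Hence
$$N(A_i)\cap V_i\subseteq W. \tag{4}$$
Put $U_i=W\cup\bigcup_{j\le i}\big((Z_j\cup Y_j)\cap A_{j-1}\big)$. We claim that
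$$N(A\cap K)\subseteq U_i\quad\text{for every live piece $K$ of level }i. \tag{5}$$

Indeed, let $y\in N(A\cap K)\setminus W$ be adjacent to $x\in A\cap K$. Then $y\in A\setminus K$. Take the largest $j\le i$ with $y\in V_{j-1}$. Since $x\in A_{j-1}$, (4) gives $y\in A_{j-1}$. If $y\notin Z_j$, then $x$ and $y$ lie in the same piece of level $j$. That piece is not $K$, so $j<i$ and the piece is large. As $y\notin V_j$, we get $y\in Y_j$. This proves (5).

Next we prove by induction that
$$\lambda_i|A_i|\le3w\qquad\text{and}\qquad|U_i|\le u. \tag{6}$$
This is clear for $i=0$. Assume it for all indices below $i$. For $1\le j\le i$ we then have $\lambda_j|A_{j-1}|\le6w$. Thus (3) and (4) give $|Z_j\cap A_{j-1}|\le7Lw$. Lemma 2, summed over the live large pieces of level $j$, gives $|Y_j\cap A_{j-1}|\le8w$. Therefore $|U_i|\le w+\ell(7L+8)w\le u$.

Let $t$ be the number of live, large, filled pieces of level $i$ that meet $W$. Then $t\le w$, and also $t\le2p/(\rho u)\le\rho^2/w$. Hence $t\le\rho$. For each such piece $K$, (2) and (5) give
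$$\varphi_{K,\theta,\lambda_i}(C_K)\le\varphi_{K,\theta,\lambda_i}(A\cap K)\le2|W\cap K|+\theta u. \tag{7}$$
In particular, the right side bounds $\lambda_i|K\setminus C_K|$. A live large piece $K$ that is not filled has $\lambda_i|A\cap K|\le|W\cap K|$ by (2). These sets $K\setminus C_K$ and $A\cap K$ cover $A_i$. So $\lambda_i|A_i|\le2w+\rho\theta u=3w$, and (6) follows.

Take $U=U_\kappa$. Then (5) gives (c) and the first claim of (a). The left side of (7) is at least $\theta|N(C_K)|$. So each level contributes at most $3w/\theta=3\rho u$ to the sum in (b). A vertex of $A$ outside $D\cup V(\mathcal S)$ lies in $U\cup A_\kappa$, and $|A_\kappa|\le3\rho w$. This gives (d).

Finally, let $K\in\mathcal S$ be a piece of level $i\ge2$, and let $P$ be the piece of level $i-1$ containing it. Then $P$ is live, meets $A$, and was not itself selected. Hence $P$ meets $W$. The parent of $K$ is $P$ or $C_P$, so there are at most $2w\le u$ parents. ∎

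**4.2. Sharing the neighborhoods of large pieces.** The pieces in $\mathcal S$ have only $u$ neighbors altogether, but the sum of the numbers $|N(K)|$ may be far larger. The next lemma captures enough of this overlap within groups of siblings.

LEMMA 10. *Let $\mathcal K$ be the family of large pieces of one level. In randomized polynomial time we can compute a set $Y$ with $|Y|\le2\ell\rho u$, a partition of $\mathcal K$ into groups of siblings, and a vertex set $Y_g$ for each group $g$, such that*
$$\mathbb E\sum_{g:\ g\cap\mathcal S\ne\emptyset}\Big(|Y_g|+\sum_{K\in g\cap\mathcal S}|N(K)\setminus(Y\cup Y_g)|\Big)=O(\ell^2\rho u). \tag{8}$$

*Proof.* Note that $|\mathcal K|\le n/(\rho u)\le\rho^3/u$. Start with $Y=\emptyset$ and write $M_K=N(K)\setminus Y$. The *load* of a vertex $y$ is $\sum_{K:\,y\in M_K}1/|M_K|$. While some vertex has load at least $\rho^2/u^2$, add it to $Y$ and update the sets $M_K$. Over the whole process, one piece contributes at most $1+\frac12+\dots+\frac1n\le2\ell$ to the loads of the added vertices. Therefore $|Y|\le2\ell|\mathcal K|u^2/\rho^2\le2\ell\rho u$.

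A piece with $M_K=\emptyset$ forms its own group, with $Y_g=\emptyset$. The *scale* of any other piece is the power of two $\sigma$ with $\sigma\le|M_K|<2\sigma$. Order the vertices uniformly at random, and call the first vertex of $M_K$ the *owner* of $K$. A group consists of all pieces with a given parent, scale, and owner. For a group $g$ of scale $\sigma$, let $Y_g$ consist of the vertices lying in more than $\sigma\rho/u^2$ of the sets $M_K$, $K\in g$.

Fix a scale $\sigma$ and an owner. By the load bound, at most $2\sigma\rho^2/u^2$ pieces have this scale and owner. The sets $Y_g$ of their groups thus have total size at most
$$\frac{2\sigma\rho^2}{u^2}\cdot2\sigma\cdot\frac{u^2}{\sigma\rho}=4\sigma\rho .$$
By Lemma 9(a), at most $u$ of these groups meet $\mathcal S$. For each of them, the inner sum in (8) counts only vertices of $U$, each at most $\sigma\rho/u^2$ times. These inner sums total at most $\sigma\rho$. So one scale and owner contribute at most $5\sigma\rho$ to (8).

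It remains to count the owners of the pieces of scale $\sigma$ in $\mathcal S$. They all lie in $U$. Think of the order as induced by independent uniform labels in $[0,1]$. A given piece has an owner with label above $2\ln n/\sigma$ with probability at most $n^{-2}$. The expected number of owners is therefore at most $2u\ln n/\sigma+1/n=O(\ell u/\sigma)$. Summing over the scales proves (8). ∎

**4.3. Large sets with small neighborhoods.** This subsection does not use the tree, and its statements hold in any induced subgraph of $G$. Given a region that contains a large set with few neighbors, we want to find such a set.

After a decomposition, the hidden set consists mainly of whole pieces and of large parts of pieces. Whole pieces lead to minimum $k$-union. For parts of pieces we do not know the neighborhoods, and we use flows instead.

LEMMA 11. *Let $\mathcal K$ be a family of at most $\rho^3$ disjoint, pairwise nonadjacent vertex sets with sizes in $[a,2a]$. Let $1\le t\le\rho^2$ and $v\ge1$ satisfy $\nu:=\rho v/(at)\le1/2$. Suppose that $t$ members $K$ have subsets $R_K$ with $|R_K|\ge a/2$ and $|\bigcup N(R_K)|\le v$. Given $\mathcal K,a,t,v$, we can find in polynomial time a nonempty $T\subseteq V(\mathcal K)$ with*
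$$|N(T)|\le\min\{16\nu|T|,\ 32\rho v\}. \tag{9}$$

*Proof.* Call these $t$ members *good*, and let $U'=\bigcup N(R_K)$. We compute a least expanding subset of $V(\mathcal B)$ for polynomially many subfamilies $\mathcal B$, and show that one of them satisfies (9).

If $t\le\rho$, try each single member. A good member gives $|N(T)|\le(2v/a)|T|$, which is at most $2\nu|T|$ and at most $4v$.

Let $t>\rho$. Split $\mathcal K$ into $b=\lceil|\mathcal K|/t\rceil\le\rho^2$ blocks of at most $t$ members each. If a block gives $|N(T)|\le2\nu|T|$, then also $|N(T)|\le4\rho v$, and we are done.

Assume that no block does. Let $Q$ be the union of one block. We claim that all vertices of $Q$ can simultaneously send $\nu$ units of flow to $N(Q)$, with capacity one on each vertex of $N[Q]$. A cut in this network consists of a vertex set $F$ and some source arcs. Let $T\subseteq Q\setminus F$ be the set still reachable from the source. Then $N(T)\subseteq F$, so $|F|\ge2\nu|T|$. The capacity of the cut is at least
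$$|F|+\nu(|Q|-|T|-|F|)\ge\nu|Q|+|F|/2-\nu|T|\ge\nu|Q| .$$
The claim follows from the max-flow min-cut theorem.

Compute these flows and decompose them into paths. A path starting in $K$ stays in $K$ until its last vertex, which lies outside $V(\mathcal K)$. Let $\xi_K(y)$ be the flow from $K$ that ends at $y$. Then
$$\xi_K(y)\le1,\qquad\sum_K\xi_K(y)\le b .$$
The paths starting in the sets $R_K$ carry at least $\nu at/2=\rho v/2$ units, and all of them meet $U'$. A vertex of $V(\mathcal K)$ is used by only one block, so at most $v$ units pass through $U'\cap V(\mathcal K)$. Hence at least $\rho v/4$ units end in $U'$, and some vertex $y$ satisfies
$$\sum_{K\text{ good}}\xi_K(y)\ge\rho/4 .$$

Guess $y$, sort $\mathcal K$ by decreasing $\xi_K(y)$, and cut the list into runs of length $b$, the last possibly shorter. The maximum of $\xi_K(y)$ on a run is at most the average on the preceding run. So these maxima sum to at most $1+b/b=2$, and some run contains at least $\rho/8$ good members.

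The union of their sets $R_K$ has at least $\rho a/16$ vertices and at most $v$ neighbors. A least expanding subset $T$ for this run therefore has $|N(T)|\le16v|T|/(\rho a)$. Now (9) follows from $t\le\rho^2$ and $|T|\le2ab\le2a\rho^2$. ∎

Put
$$B_0=5120\,\ell L\eta u,\qquad B=3B_0=\tilde O(\eta w).$$

LEMMA 12. *Given a vertex set $X$, we can compute in randomized polynomial time a set $T\subseteq X$ with $|N(T)|\le B$ and the following property. If $R\subseteq X$ satisfies $|N(R)|\le u$ and $B\le|R|\le\rho^3$, then $|T|\ge|R|/4$.*

*Proof.* We first compute a polynomial list of subsets of $X$ with a weaker property. Whenever $R\subseteq X$ has $|N(R)|\le u$ and size $d\in[B_0,\rho^3]$, the list contains a nonempty $T$ with
$$|N(T)|\le B_0\min\{1,|T|/d\}. \tag{10}$$
The list collects the outcomes of all guesses below.

Guess $d$ and apply Proposition 3 to the subgraph induced by $X$, with $\lambda=8u/d$. By (3), $|Z\cap R|\le9Lu$. So $U'=N(R)\cup(Z\cap R)$ has at most $v:=10Lu$ vertices. It contains $N(R\cap K)$ for every piece $K$.

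By (2), the pieces not filled by $R$ contain at most $u/\lambda=d/8$ vertices of $R$. The set $Z$ contains at most $d/8$ of them. The pieces that meet $N(R)$ and have fewer than $\rho$ vertices contain at most $\rho u\le d/4$. So at least $d/2$ vertices of $R$ lie in filled pieces of two kinds: those disjoint from $N(R)$, and those with at least $\rho$ vertices.

Divide each kind into at most $2\ell$ size classes $[a,2a)$, with $a\ge\rho$ for the second kind. Some class of one kind consists of $t$ pieces with $at\ge d/(16\ell)$. Guess the kind, $a$, and $t$. Let $\mathcal K$ be the family of all pieces with size in $[a,2a)$.

A filled piece of the first kind is contained in $R$, so its neighborhood lies in $U'$. Apply the minimum $k$-union algorithm to the sets $N(K)$, $K\in\mathcal K$, with $k=t$. The union $T$ of the chosen pieces has $|T|\ge d/(16\ell)$ and $|N(T)|\le rv$. This implies (10).

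For the second kind we have $|\mathcal K|\le\rho^3$ and $t\le2d/a\le2\rho^2$. Replace $t$ by $\min\{t,\rho^2\}$. Then $at\ge d/(32\ell)$, so $\nu=\rho v/(at)\le32\ell\rho v/d\le1/2$. Lemma 11 applies with $R_K=R\cap K$, and (9) implies (10).

Now run the following greedy procedure for each $d=1,\dots,n$. Compute the list, and pick from it a nonempty $T'$ with $|N(T')|\le2B_0\min\{1,|T'|/d\}$. Delete $N[T']$ from the graph and from $X$. Repeat until the picked sets have at least $d/4$ vertices in total. If at some point no set can be picked, the run fails.

The union of the sets picked in a successful run has at most $B_0/2+2B_0\le B$ neighbors in the graph we started with. We return the largest such union, or $\emptyset$ if all runs fail.

Let $R$ be as in the statement and take $d=|R|$. Before each step, fewer than $d/4+B_0/2\le d/2$ vertices have been deleted. The rest of $R$ has at least $d/2\ge B_0$ vertices and at most $u$ neighbors in the current graph. By (10), a set can be picked, so this run succeeds. ∎

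**4.4. Avoiding the selected nodes.** Lemma 12 applied to $D$ may return a set lying mostly inside $V(\mathcal S)$. Such a set is useless as a replacement, and $\mathcal S$ is unknown. We therefore cut out a further family $\mathcal F\subseteq\mathcal N$, to be handled recursively, and search outside it. The family $\mathcal F$ is learned from the failed attempts.

Write $f(\mathcal F)=|\bigcup_{K\in\mathcal F}N(K)|$. This function is submodular, and Lemma 9 gives $f(\mathcal S)\le4\ell\rho u$. Let
$$R(\mathcal F)=(A\cap D)\setminus V(\mathcal F\cup\mathcal S),\qquad J=32\ell .$$

LEMMA 13. *In randomized polynomial time we can compute a list of pairs $(\mathcal F,T)$ with $\mathcal F\subseteq\mathcal N$, $T\subseteq D\setminus V(\mathcal F)$, and $f(\mathcal F)+|N(T)|=\tilde O(\eta w)$, such that some pair satisfies*
$$|T\setminus V(\mathcal S)|\ge|R(\mathcal F)|-(J+1)B. \tag{11}$$

*Proof.* We first describe one attempt, for a given $\mathcal F$. Apply Lemma 12 with $X=D\setminus V(\mathcal F)$, delete the closed neighborhood of the result, and repeat, $J$ times in all. Let $T_1,\dots,T_J$ be the results and $T$ their union. Then $|N(T)|\le JB$ in $H$. If no $T_j$ is empty, let $q$ be the average of the uniform probability distributions on the sets $T_j$. We claim that
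$$\text{if (11) fails, then $q$ is defined and }q(V(\mathcal S))>1/2. \tag{12}$$

Write $R=R(\mathcal F)$. It is a union of sets $A\cap K$ over cells outside $V(\mathcal S)$. So $|N(R)|\le u$ by Lemma 9(c), and $|R|\le\rho^3$. Let $R_j$ be the part of $R$ that remains before the $j$th application, and $R_{J+1}$ the part that remains at the end. For every $j$,
$$|T\cap R|\ge|R|-|R_j|-JB. \tag{13}$$
As $R$ avoids $V(\mathcal S)$, inequality (11) holds if some $|R_j|<B$.

Otherwise Lemma 12 gives $|T_j|\ge|R_j|/4>0$ for all $j\le J$. Therefore
$$\sum_{j=1}^J\frac{|T_j\cap R|}{|T_j|}\le4\sum_{j=1}^J\frac{|R_j|-|R_{j+1}|}{|R_j|}\le4\Big(1+\frac12+\dots+\frac1n\Big)\le\frac J4,$$
that is, $q(R)\le1/4$. Suppose that $q(V(\mathcal S))\le1/2$. Then the set $T\setminus(R\cup V(\mathcal S))$ has $q$-measure at least $1/4$. Its size is thus at least $(J/4)\min_j|T_j|\ge|R_{J+1}|$. Together with (13), this gives (11). So (12) holds.

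We now choose the families. Put $\delta=1/(2\ell n)$ and $s^*=2(4\ell\rho u+2)/\delta$. For $s=0,1,\dots$, let $\mathcal F_s$ be the largest maximizer of the supermodular function
$$\psi_s(\mathcal F)=\delta\sum_{s'<s}\ \sum_{K\in\mathcal F}q_{s'}(K)-f(\mathcal F),\qquad\mathcal F\subseteq\mathcal N .$$
Make an attempt with $\mathcal F_s$, record the pair, and call its distribution $q_s$. Stop when $q_s$ is undefined or $s^*$ attempts have been made. Since $\psi_s(\mathcal F_s)\ge\psi_s(\emptyset)=0$, every recorded family has
$$f(\mathcal F_s)\le2\ell\delta s^*=O(\ell^2\rho u).$$

Suppose that all recorded pairs violate (11). By (12), all $s^*$ attempts were made, and
$$\psi_{s^*}(\mathcal S)>\delta s^*/2-4\ell\rho u=2 .$$
On the other hand, the families are nested, as is usual for parametric maximizers [15]. Indeed, $\psi_{s+1}-\psi_s$ is nondecreasing, so
$$\psi_{s+1}(\mathcal F_s\cup\mathcal F_{s+1})-\psi_{s+1}(\mathcal F_{s+1})\ge\psi_{s+1}(\mathcal F_s)-\psi_{s+1}(\mathcal F_s\cap\mathcal F_{s+1})\ge0,$$
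and hence $\mathcal F_s\subseteq\mathcal F_{s+1}$. Moreover, $q_s(K)=0$ for $K\in\mathcal F_s$. It follows that
$$\psi_{s+1}(\mathcal F_{s+1})\le\psi_s(\mathcal F_s)+\delta|\mathcal F_{s+1}\setminus\mathcal F_s| .$$
Starting from $\max\psi_0=0$, we obtain $\max\psi_{s^*}\le\delta|\mathcal N|\le1$, a contradiction. ∎

**4.5. Assembling the separation.**

*Proof of Proposition 8.* Every $K\in\mathcal N$ has at most $2p\le\rho^{j-1}$ vertices. So for each $s$ we can compute an $s$-separation of $H[K]$ of cost $c_K(s)\le\Gamma\beta_{H[K]}(s)$. We also apply Lemma 10 to each level.

Consider a pair $(\mathcal F,T)$ from Lemma 13. Each component $K$ of $H[T]$ lies in a cell. Attach it to the tree as a child of that cell, and allow for it only the size $s=|K|$, with $c_K(s)=0$. Let $Y^*$ be the union of $N(T)$, the sets $N(K)$ for $K\in\mathcal F$, and the sets $Y$ from Lemma 10. Then $|Y^*|=\tilde O(\eta w)$.

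A *plan* consists of three things:

- a family $\mathcal P$ of disjoint nodes, each a member of $\mathcal N$ or a component of $H[T]$;
- a size $s_K$ for each $K\in\mathcal P$;
- a set of groups, called *open*.

Put $Y(K)=Y_g$ if $K$ belongs to an open group $g$, and $Y(K)=\emptyset$ otherwise. The *value* of the plan is
$$|Y^*|+\sum_{g\text{ open}}|Y_g|+\sum_{K\in\mathcal P}\big|N(K)\setminus(Y^*\cup Y(K))\big|+\sum_{K\in\mathcal P}c_K(s_K)+\Big|p-\sum_{K\in\mathcal P}s_K\Big|. \tag{14}$$
By Lemma 1, a plan yields a $p$-separation whose cost is at most its value.

A plan of least value is found by dynamic programming. For each node and each total size, store the least contribution of its proper descendants to the three middle terms of (14). A child is either put in $\mathcal P$ or represented by its own table. Tables of siblings are combined by minimizing over the ways to divide the total size. Each group consists of siblings, so we combine its members twice, once open and once closed, and keep the smaller entry for each size. The last term of (14) is added at the root. We do this for all pairs and return the cheapest separation.

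It remains to exhibit a cheap plan. Take a pair satisfying (11). Put in $\mathcal P$ the members of $\mathcal F\cup\mathcal S$ that have no proper ancestor in this family, with $s_K=|A\cap K|$. Open the groups that meet $\mathcal S$.

The components of $H[T]$ outside $V(\mathcal S)$ are disjoint from these nodes, and each has fewer than $\rho u$ vertices. By (11), we can add some of them to $\mathcal P$ so that their total size differs from $|R(\mathcal F)|$ by at most $(J+1)B+\rho u$. By Lemma 9(d), the last term of (14) is then at most
$$w+5\rho u+(J+1)B=\tilde O(\eta w).$$

Members of $\mathcal F$ and components of $H[T]$ have their neighborhoods in $Y^*$. So by Lemmas 9(b) and 10, the second and third terms of (14) have expected sum $O(\ell^3\rho u)$. Repeating the random choices of Lemma 10 gives this bound with high probability.

Finally, $\beta_{H[K]}(|A\cap K|)\le|W\cap K|$, and the nodes of $\mathcal P$ are disjoint. So the fourth term is at most $\Gamma w$. The plan has value at most $(\Gamma+\tilde O(\eta))w$. ∎

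*Proof of Theorem 5.* Instances with at most $\rho^0=1$ vertex are trivial. Apply Proposition 8 and then Lemma 7, for $j=1,2,3,4$ in turn. Since $n\le\rho^4$, this solves $(G,p)$ with ratio $\tilde O(\eta)$. The recursion has constant depth and polynomial branching, so the running time is polynomial. ∎

## 5. A matching conditional lower bound.

Lower bounds for bisection problems were derived from minimum $k$-union in [13]. To match the exponent of Corollary 6, we use a reduction that keeps the number of vertices linear in the number of sets.

PROPOSITION 14. *Consider a minimum $k$-union instance with $m$ sets of size at most $h$ and optimal value $\omega$. In polynomial time we can construct a graph $G$ of even order $n\le2(h+1)m$ with*
$$\beta_G(n/2)\le\omega\le(h+1)\,\beta_G(n/2).$$

*Proof.* By removing or adding unused elements, assume that the ground set has exactly $hm$ elements. Take the incidence graph of sets and elements, which has $M=(h+1)m$ vertices. Make the elements a clique, and add $M-2k$ isolated vertices. Then $n/2=M-k$.

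Given $k$ sets, let $S_3$ be their union, and let $S_1$ consist of these $k$ sets and the added vertices. This is an $(n/2)$-separation, so $\beta_G(n/2)\le\omega$.

Conversely, take an $(n/2)$-separation of cost $c$. The elements outside $S_3$ lie on one side, say in $S_2$. At least $k$ vertices of the incidence graph lie outside $S_2$. So at least $k-c$ sets lie in $S_1$, and all their elements are in $S_3$. Adding at most $c$ further sets gives $\omega\le c+hc$. ∎

We use the following case of the Dense versus Random conjecture for hypergraphs [2], stated for randomized algorithms.

CONJECTURE 15. *Fix $h\ge3$ and a sufficiently small $\gamma>0$. No randomized polynomial time algorithm distinguishes with high probability between the following $h$-uniform hypergraphs on $N$ vertices:*

(a) *a random hypergraph in which each edge is present independently with probability $N^{2-h}$;*

(b) *an arbitrary hypergraph in which some set of at most $\sqrt N$ vertices contains $\lfloor N^{1-\gamma}\rfloor$ edges.*

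THEOREM 16. *If Conjecture 15 holds, then for no $\varepsilon>0$ can minimum vertex bisection in unweighted graphs be approximated within $O(n^{1/4-\varepsilon})$ in randomized polynomial time.*

*Proof.* Take a small $\gamma\le\varepsilon/2$ and an integer $h\ge2/\gamma$. View the edges as a minimum $k$-union instance with $k=\lfloor N^{1-\gamma}\rfloor$. In case (b) we have $\omega\le\sqrt N$.

In case (a), let $x=\lfloor N^{1-2\gamma}\rfloor$. The probability that some $x$ vertices contain $k$ edges is at most
$$N^x\,(x^hN^{2-h})^k\le N^{x-2k}=o(1).$$
So with high probability $\omega>x$, and there are at most $N^2$ edges.

Answer (b) if there are more than $N^2$ edges. Otherwise Proposition 14 gives a graph with $n=O(N^2)$ vertices. The assumed algorithm determines $\omega$ within a factor $O(N^{1/2-2\varepsilon})=o(x/\sqrt N)$, which separates the two cases. ∎

## 6. Consequences for the MCP and for balanced separators.

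Corollary 6 holds for every $p$, so it carries over to other ways of prescribing the sizes. Part (c) below uses the balance condition of [11, section 6].

PROPOSITION 17. *Fix $\varepsilon>0$ and consider partitions $(S_1,S_2,S_3)$ of an unweighted graph with no edge between $S_1$ and $S_2$, empty parts being allowed. The following can be done in randomized polynomial time.*

(a) *Given $(m_1,m_2,m_3)$ for which the MCP has value zero, find such a partition with $|S_i|=\max\{m_i-x,0\}$ for $i=1,2$, where $x=O(n^{1/4+\varepsilon}m_3)$.*

(b) *Given $b_1,b_2\le n$ with $b_1+b_2\ge n$, approximate within $O(n^{1/4+\varepsilon})$ the least $|S_3|$ subject to $|S_1|\le b_1$ and $|S_2|\le b_2$.*

(c) *Approximate within $O(n^{1/4+\varepsilon})$ the least $|S_3|$ subject to $|S_2|/2\le|S_1|\le|S_2|$.*

*Proof.* (a) We have $\beta_G(m_1)\le m_3$. Compute an $m_1$-separation by Corollary 6, and let $x$ be its cost. Its sides have at least $m_1-x$ and $m_2-x$ vertices. Move the surplus to $S_3$.

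(b) The feasible partitions are exactly the $p$-separations with $n-b_2\le p\le b_1$. Try all these values of $p$.

(c) Guess the sizes $m_i$ of an optimal partition and apply (a). If $m_1\ge x$, moving at most $x$ more vertices from $S_2$ to $S_3$ restores the balance, and the cost is at most $m_3+3x$. If $m_1<x$, then $n\le m_3+3x$, and we take $S_3=V$. ∎

## 7. Conclusions.

Vertex separators with prescribed size bounds can be approximated within $O(n^{1/4+\varepsilon})$ in unweighted graphs by a randomized algorithm. Under Conjecture 15 this exponent is optimal, already for bisection. Under the same conjecture, no polynomial time relaxation of the MCP can locate the threshold $\beta_G(n/2)$ within $O(n^{1/4-\varepsilon})$ on all graphs.

The running time is a polynomial of high degree, and we make no claim about practical performance. Unit vertex costs enter the proof in two ways. They let us correct a size error by deleting that many vertices, and they bound the number of pieces that an optimal separator can meet. Our argument therefore does not cover arbitrary vertex costs or hypergraph bisection.
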